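# The Four Russians' Trick for Sparse Graphs, and an $o(nm)$-Time Current-Edge Algorithm for $m\ge n^{1+\epsilon}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\kappa=2^{-17}$. We show that on a uniform-cost RAM with logarithmic word size, every Boolean circuit of size $m$ can be evaluated deterministically on packed inputs in $O(m/(\log\log m)^{\kappa})$ time. This requires $O(m^{1+\gamma})$ preprocessing time, where $\gamma>0$ is an arbitrary constant. In particular, any preprocessed $n\times n$ Boolean matrix with $m\ge n$ ones can be multiplied by a packed vector in $o(m)$ time.

We use the underlying technique to solve the current-edge problem of Cheriyan, Hagerup, and Mehlhorn. For fixed $\epsilon>0$ and a graph with $n$ vertices and $m\ge n^{1+\epsilon}$ edges, $q$ operations take $O(nm/K+Kq)$ expected time, for any $K$ with $1\le K\le(\log\log n)^{\kappa\epsilon/24}$. This answers their first open question for all such densities. For the same densities we obtain $o(nm)$ expected time for exact decremental single-source shortest paths in unweighted digraphs, and for maximum flow with real capacities.

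**Key words.** current-edge problem, table look-up, sparse matrix, permutation network, decremental shortest paths, maximum flow

**AMS subject classifications.** 68P05, 68Q25, 68W20, 05C85, 90B10

## 1. Introduction.

The standard way to find admissible edges in a preflow-push algorithm scans the adjacency list of a vertex once for each of its labels. This costs $\Theta(nm)$ time on a graph with $n$ vertices and $m$ edges. The same scans account for the $O(nm)$ bound of Even and Shiloach [ES81] for maintaining distances from a source under edge deletions.

Cheriyan, Hagerup, and Mehlhorn [CHM96] isolated this task as the *current-edge problem*. They solved it in $O(n^3/\log n)$ time, plus constant time per operation, by applying the "four Russians' trick" [ADKF70] to the adjacency matrix. They asked whether $o(nm)$ time is also possible when $m=o(n^2/\log n)$.

Their problem contains online Boolean matrix-vector multiplication. Keep the row vertices one label above the column vertices, raise the columns at which the vector is zero, and ask every row for an admissible edge. Then raise the remaining columns and the rows, and repeat.

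For dense matrices, much is known about this problem [Wi07, BVW08, HKNS15]; in particular, Larsen and Williams [LW17] save a factor of $2^{\Omega(\sqrt{\log n})}$. These algorithms take $n^{2-o(1)}$ time for a general vector, however, and so gain nothing when $m\le n^{2-\Omega(1)}$. Searches that are available simultaneously can share machine words, as in [Ch12], but vectors that arrive one at a time cannot. Moreover, a sparse graph need not contain any dense block that a table could process. Its description occupies $\Theta(m)$ words, so an $o(m)$-time product cannot even read it.

We show that table look-up nevertheless speeds up every sparse matrix, and indeed every Boolean circuit. Hopcroft, Paul, and Valiant [HPV75] proved a RAM speedup for Turing machines, whose memory accesses are local; our circuits may be wired arbitrarily. We then obtain an $o(nm)$-time solution to the current-edge problem for every fixed $\epsilon>0$ and all $m\ge n^{1+\epsilon}$. Table 1 lists the results.

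TABLE 1. *Here $\kappa=2^{-17}$ and $K=(\log\log n)^{\kappa\epsilon/24}$. The first two new bounds are deterministic, assume packed vectors, and exclude $O(m^{1+\gamma})$ preprocessing time. The other three are expected total times and assume $m\ge n^{1+\epsilon}$. The previous graph bounds are those for $m\le n^{2-\Omega(1)}$.*

| Problem | Previous bound | New bound | Result |
|---|---|---|---|
| Evaluating a circuit of size $m$ | $O(m)$ | $O(m/(\log\log m)^\kappa)$ | Theorem 4.2 |
| Matrix-vector product, $m\ge n$ ones | $O(m)$ | $O(m/(\log\log m)^\kappa)$ | Corollary 4.1 |
| $q$ current-edge operations | $O(nm+q)$ [CHM96] | $O(nm/K+Kq)$ | Theorem 6.1 |
| Exact decremental distances, unweighted | $O(nm)$ [ES81] | $O(nm/K)$ | Theorem 7.1 |
| Maximum flow, real capacities | $O(nm)$ [KRT94, Or13] | $O(nm/K)$ | Theorem 7.2 |

The savings grow extremely slowly and the hidden constants are huge. The point is that one step per edge is not necessary. For nearly complete graphs the bound of [CHM96] remains better than ours, and we leave the current-edge problem open for $m=n^{1+o(1)}$. For flows with polynomially bounded integer capacities, almost-linear time is known [CKL+22]; see [DOSV25] for recent work on arbitrary capacities.

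The first step is to apply an arbitrary fixed permutation to $N$ bits in $o(N)$ time. If every word has its own table, one look-up performs $\Theta(\log\log n)$ stages of a Beneš network. Between look-ups, square bit matrices must be transposed, and the usual method for this loses exactly the factor gained. We therefore need a slightly faster transposition.

The idea for this comes from OpenAI's work on integer multiplication [Op26]. There, a fixed linear network indexed by triples exploits two different characteristics, and restores its auxiliary inputs, in order to rearrange arrays with slightly fewer elementary address changes than the obvious method. Section 3 gives a self-contained variant of that construction for the RAM. No statement from [Op26] is used.

Fast permutations let us send all vertex labels, in abbreviated form, across all edges in $o(m)$ time. We call this a *snapshot*. Snapshots alone do not solve the current-edge problem, because the operations arrive one by one and may be concentrated in a small dense subgraph that changes completely between two snapshots. Our data structure recognizes such a subgraph from the time wasted on it and gives it its own permutation network. A potential argument shows that no vertex ends up in many subgraphs.

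Learning from expensive queries is also the theme of [LW17], and repeatedly passing to small nonexpanding sets is familiar from [ABS15]. Finally, we randomize the order of adjacency lists as in [CH95, CHM96].

Section 2 contains the definitions. Transposition is treated in §3, and permutations and circuits in §4. The current-edge algorithm is described in §5 and analyzed in §6. Section 7 gives the applications, and §8 lists open problems.

## 2. Definitions and notation.

We use the model of [CHM96]: a uniform-cost RAM with words of $O(\log n)$ bits and the usual integer arithmetic. Randomized algorithms may draw a uniform integer from a given range in constant time. Logarithms are to base 2.

Fix a constant $\gamma\in(0,1/8]$ and assume that $n$ is sufficiently large. Let $s$ be the largest power of two not exceeding $(\gamma/8)\log n$, and put
$$\sigma=\log s,\qquad \kappa=2^{-17},\qquad \lambda=(\log\log n)^\kappa .$$
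Thus $s=\Theta(\log n)$ and $\sigma^\kappa=\Theta(\lambda)$.

A bit string is *packed* if it is stored with $s$ bits per word. A word-valued function of at most $4s$ bits can be evaluated by one look-up in a table with at most $n^{\gamma/2}$ entries. We use $n^{o(1)}$ such *shared tables*, all built at the outset in $O(n^\gamma)$ time. In particular, a packed substring of length $N$ can be copied in $O(1+N/s)$ time.

Let $(V,E)$ be a directed graph with $n$ vertices and $m$ edges, without loops or parallel edges, such that $(v,w)\in E$ implies $(w,v)\in E$. Write $\deg(v)$ for the number of edges with tail $v$.

The *current-edge data type* maintains flags $r:E\to\{0,1\}$ and labels $h:V\to\{0,\dots,2n-1\}$. Initially $r=0$ and $h$ is given. An edge $(v,w)$ is *admissible* if $r(v,w)=1$ and $h(v)=h(w)+1$. Let $E(v)$ be the set of admissible edges with tail $v$. The operations are as follows.

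*Set*$(v,w,x)$;
Precondition: if $r(v,w)=0$ and $x=1$, then $h(v)\le h(w)$.
Assigns $x$ to $r(v,w)$.

*Relabel*$(v)$;
Precondition: $E(v)=\emptyset$ and $h(v)<2n-1$.
Increases $h(v)$ by one.

*ce*$(v)$;
Returns an edge of $E(v)$, or *nil* if there is none.

Each of the operations *Spush*, *Npush*, and *Add edge* of [CHM96] amounts to at most two legal calls of *Set*. The user may choose each operation after seeing all earlier answers.

LEMMA 2.1.

(a) *If $r(v,w)=1$, then $h(w)\ge h(v)-1$.*

(b) *While $h(v)$ is unchanged, no edge enters $E(v)$.*

*Proof.* A flag $r(v,w)$ changes to 1 only when $h(w)\ge h(v)$. The same inequality holds for all flagged edges out of $v$ just before $v$ is relabeled. This proves (a) by induction.

By (a), an inadmissible edge has $r(v,w)=0$ or $h(w)\ge h(v)$. The second condition persists while $h(v)$ is unchanged, and the first can cease only when the second holds. □

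## 3. Transposition.

Although our data are bits, in this section we regard them as elements of $\mathbb F_3$. Addresses are vectors over $\mathbb F_2$.

A *tile* is a function $X:\mathbb F_2^\sigma\times\mathbb F_2^\sigma\to\mathbb F_3$, stored as the $s$ words $X(a,\cdot)$ of $2s$ bits each. Its *transpose* is $(a,b)\mapsto X(b,a)$. A *batch* is a sequence of tiles, and operations on batches are performed tile by tile.

For a $\sigma\times\sigma$ matrix $A$ over $\mathbb F_2$, define the *shear* $S_A$ by
$$(S_AX)(a,b)=X(a+Ab,\,b).$$
Its *rank* is that of $A$. Shears are $\mathbb F_3$-linear and satisfy $S_AS_B=S_{A+B}$. Hence they commute and are their own inverses.

For invertible $g,g'$, put $(R_{g,g'}X)(a,b)=X(ga,g'b)$. Then
$$R_{g,g'}^{-1}\,S_A\,R_{g,g'}=S_{gAg'^{-1}}. \tag{1}$$
Finally, put $(UX)(a,b)=X(a,a+b)$. Substitution shows that $US_IUX$ is the transpose of $X$.

LEMMA 3.1. *Addition, negation, $U$, each $R_{g,g'}$, and each shear of rank one take $O(s)$ time per tile.*

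*Proof.* In the first four cases, each output word is obtained from one or two input words by a table look-up. If $A=xy^{\mathsf T}$, then word $a$ of $S_AX$ takes the positions $b$ with $y^{\mathsf T}b=0$ from word $a$ of $X$, and the other positions from word $a+x$. This is also one look-up.

There are only $2^{O(\sigma^2)}=n^{o(1)}$ matrices. All the necessary tables, including tables for linear algebra on these matrices, can therefore be shared. □

Call the operations of Lemma 3.1 *elementary*. A shear of rank $k$ is a product of $k$ elementary shears, which gives transposition in $O(s\sigma)$ time. We will do better by treating many batches together.

Fix an integer $e\ge1$ with $48e\le\sigma$. In the next two lemmas all batches have the same size. A *call* is the application of a shear of rank $e$ to one batch. A shear of rank $je$ can be performed with $j$ calls.

Let $\mathcal T$ be the family of the $560$ three-element subsets of $\{1,\dots,16\}$. Let $\mathcal P$ consist of the ordered pairs $(t,u)\in\mathcal T^2$ with $|t\cap u|\in\{0,2\}$. Then
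$$|\mathcal P|=560\left(\tbinom{13}{3}+3\cdot13\right)=182000 .$$

LEMMA 3.2. *Let $P$ and $Q$ be idempotent matrices of ranks $e$ and $15e$ with $PQ=QP=0$, and let $Q'$ have rank $16e$. Batches $X_t,Y_t$ $(t\in\mathcal T)$ and $Z_{tu}$ $((t,u)\in\mathcal P)$ can be replaced by*
$$S_QX_t,\qquad S_Q(Y_t+S_PX_t),\qquad S_{Q'}Z_{tu}$$
*using $O(1)$ elementary operations on batches and $30|\mathcal T|+16|\mathcal P|+272$ calls.*

*Proof.* For a $16\times16$ matrix $M$ over $\mathbb F_2$, let $[M]$ be the shear whose matrix is $M\otimes I_e$, padded with zeros. It costs $\operatorname{rank}M$ calls.

Let $\chi_t\in\mathbb F_2^{16}$ be the incidence vector of $t$, and put $\pi_t=\chi_t\chi_t^{\mathsf T}$. Since $|t|$ is odd, $\pi_t$ is an idempotent of rank one. If $(t,u)\in\mathcal P$, then $\pi_t\pi_u=\pi_u\pi_t=0$. Thus $I+\pi_t$ has rank 15, and $I+\pi_t+\pi_u$ has rank 14.

For each $t$, the pair $(P,Q)$ is simultaneously conjugate to the pair of matrices of $[\pi_t]$ and $[I+\pi_t]$. By (1), we may change coordinates in each pair $X_t,Y_t$ and in each $Z_{tu}$ beforehand, and change back afterwards. It therefore suffices to produce
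$$[I+\pi_t]X_t,\qquad [I+\pi_t](Y_t+[\pi_t]X_t),\qquad [I]Z_{tu}.$$

Put $p_{tu}=|t\cap u|-1\in\mathbb F_3$ for $(t,u)\in\mathcal P$, and $p_{tu}=0$ otherwise. Checking the four possible intersection sizes gives
$$(1-|t\cap u|)+p_{tu}=\begin{cases}1&\text{if }t=u,\\0&\text{otherwise}\end{cases}\qquad\text{in }\mathbb F_3. \tag{2}$$
Perform the following steps in order, each for all applicable indices. The 17 batches $B_0,\dots,B_{16}$ are temporary.

1. $Y_u:=Y_u-\sum_t p_{tu}Z_{tu}$.
2. $Z_{tu}:=[\pi_t]Z_{tu}+X_t$.
3. $X_t:=[I+\pi_t]X_t$.
4. $B_0:=[I]\sum_tX_t$, and $B_i:=[I]\sum_{t\ni i}X_t$ for $1\le i\le16$.
5. $Y_u:=[I+\pi_u]\bigl(Y_u+B_0-\sum_{i\in u}B_i\bigr)$.
6. $Z_{tu}:=[I+\pi_t+\pi_u]Z_{tu}$.
7. $Y_u:=Y_u+\sum_tp_{tu}Z_{tu}$.
8. $Z_{tu}:=[\pi_u]Z_{tu}-X_t$.

Mark initial values with a superscript $0$, and put $\tilde X_t=[\pi_t]X_t^0$. After step 3 we have $X_t=[I]\tilde X_t$, as required. Hence
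$$B_0-\sum_{i\in u}B_i=\sum_t(1-|t\cap u|)\tilde X_t .$$
After step 6 we have $Z_{tu}=[I+\pi_u](Z^0_{tu}+\tilde X_t)$. In step 7 the terms $Z^0_{tu}$ cancel those introduced in step 1, and (2) yields
$$Y_u=[I+\pi_u](Y_u^0+\tilde X_u).$$
Step 8 leaves $Z_{tu}=[I]Z_{tu}^0$.

Each $X_t$ and each $Y_t$ needs 15 calls. Each $Z_{tu}$ needs $1+14+1=16$ calls. The temporary batches need $17\cdot16=272$ calls in all. □

Put $W=2|\mathcal T|+|\mathcal P|=183120$.

LEMMA 3.3. *A shear of rank $48e$ can be applied to $W$ batches using $O(1)$ elementary operations on batches and $48W-304$ calls.*

*Proof.* By (1), we may assume that the matrix is $E_1+\dots+E_{48}$, where the $E_i$ are the diagonal projections onto disjoint sets of $e$ coordinates. Name the batches $X_t$, $Y_t$, and $Z_{tu}$.

Apply Lemma 3.2 three times with $P=E_{48}$. For $Q$, use the sums of the $E_i$ over the ranges 1–15, 16–30, and 31–45. For $Q'$, use the ranges 1–16, 17–32, and 33–48. Each $Z_{tu}$ then receives the desired shear.

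In the second application, exchange the roles of $X_t$ and $Y_t$, and negate $Y_t$ before and after. The shears $S_Q$ act on both members of each pair and commute with $S_P$. Apart from them, a pair therefore undergoes
$$(X,Y)\mapsto(X,\;Y+S_PX)\mapsto(-S_PY,\;Y+S_PX)\mapsto(-S_PY,\;S_PX).$$
Exchange the two members and correct the sign. Both have now received $S_P$, for which no separate call was made. Finish by applying $S_{E_{46}}$ and $S_{E_{47}}$ to both.

The number of calls is
$$3(30|\mathcal T|+16|\mathcal P|+272)+4|\mathcal T|=48W-2|\mathcal T|+816=48W-304. \qquad\square$$

THEOREM 3.1. *A batch of $p\ge\sigma^4$ tiles can be transposed in $O(ps\sigma^{1-\kappa})$ time.*

*Proof.* It suffices to apply $S_I$. For $k<48$, a shear of rank $k$ takes $O(1)$ elementary operations. For $k\ge48$, put $e=\lfloor k/48\rfloor$ and write the shear as a product of one of rank $48e$ and fewer than 48 of rank one. Divide the batch into $W$ equal parts and use Lemma 3.3, executing the calls recursively.

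The recursion has depth $\lfloor\log_{48}\sigma\rfloor$. To make all divisions exact, pad the batch to a multiple of $W^{\lfloor\log_{48}\sigma\rfloor}\le\sigma^4$. This at most doubles its size.

If $sF(k)$ is the time per tile for rank $k$, then
$$F(k)\le(48-304/W)\,F(\lfloor k/48\rfloor)+O(1).$$
We have $304/(48W)>3.4\cdot10^{-5}>\kappa\ln48$, so $48-304/W\le48^{1-\kappa}$. Hence $F(\sigma)=O(\sigma^{1-\kappa})$. □

## 4. Permutations and circuits.

We use the following classical fact [Be65, Wa68]. If $N=2^\ell$, every permutation of $N$ positions is a product of $2\ell-1$ *stages*. A stage exchanges some of the pairs of positions whose addresses differ only in one specified bit. The specified bits are, in order, $1,2,\dots,\ell,\dots,2,1$. The stages can be computed in $O(N\log N)$ time.

THEOREM 4.1. *Let $N\le n^3$ and assume that the shared tables are available. Any permutation of $N$ positions can be preprocessed in $O(Nn^\gamma)$ time so that it can be applied to a packed string in time*
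$$O\bigl((1+N/s)(\sigma+\sigma^{-\kappa}\log N)\bigr). \tag{3}$$
*This is $O(N/\lambda+\log n)$.*

*Proof.* Pad so that $N=2^\ell\ge s$. If $N<s^2\sigma^4$, there are $O(\sigma)$ stages. Execute each in $O(N/s)$ time, using stored masks that indicate the pairs to be exchanged.

Otherwise, partition the address bits into $\lceil\ell/\sigma\rceil$ intervals of length at most $\sigma$, called *digits*. The first digit consists of the $\sigma$ bits that specify a position within a word. A maximal run of stages belonging to one digit is a *pass*. There are $O(\ell/\sigma)$ passes.

A pass for the first digit permutes the bits within each word. Give each word its own table, with $2^s$ entries, for its permutation. The pass then takes $O(N/s)$ time.

For a pass belonging to another digit, extend that digit, if necessary, to a set of exactly $\sigma$ address bits outside the first digit. Group together the words whose addresses differ only in these bits. This gives $N/s^2\ge\sigma^4$ tiles, which we collect using a precomputed list of addresses and transpose by Theorem 3.1. The pass now acts within words. Perform it with individual tables as before, and transpose back.

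Each pass takes $O((N/s)\sigma^{1-\kappa})$ time, which proves (3). Building all individual tables takes $N2^s(\log n)^{O(1)}=O(Nn^\gamma)$ time. The last assertion follows from $\log N=O(s)$. □

The *size* of a circuit is the total number of its inputs, outputs, and gates. Gates compute arbitrary Boolean functions of at most two arguments. Depth and fan-out are unrestricted.

THEOREM 4.2. *For every fixed $\gamma>0$, a Boolean circuit of size $m$ can be preprocessed deterministically in $O(m^{1+\gamma})$ time so that its packed output can be computed from any packed input in $O(m/(\log\log m)^\kappa)$ time.*

*Proof.* Use the parameters of §2 with $n=m$ and with $\min\{\gamma/2,1/8\}$ in place of $\gamma$. By adding $O(m)$ copying and dummy gates, arrange that each input feeds a gate of its own, that each gate has at most two outgoing wires, and that the number of gates is a power of two. Order the gates topologically.

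A *segment* of $N$ consecutive gates has at most $2N$ entering wires and at most $2N$ leaving wires. We evaluate a segment recursively. The values of both sets of wires are represented as packed strings, in fixed orders prescribed by the caller.

If $N\le s/2$, use a table belonging to the segment. Otherwise divide it into $f$ equal subsegments, where $f=2^{\lceil(\log N)/4\rceil}$ if $N\ge s^2$ and $f=2$ if not. In both cases $f^2=O(N/s)$.

First permute the input so that its wires are grouped by the subsegment that they enter. Then evaluate the subsegments in order, requiring each to group its output by destination. The input of a subsegment is the concatenation of one substring of the permuted input and one substring from each earlier subsegment. At the end, concatenate the wires that leave the whole segment and permute them into the prescribed order.

All these orders are independent of the data. Apart from recursive calls, the work consists of two permutations and $O(f^2+N/s)$ time for copying. By (3), the recursion level with segments of size $N$ takes
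$$O\bigl((m/s)(\sigma+\sigma^{-\kappa}\log N)\bigr)$$
time in total.

While $N\ge s^2$, the value of $\log N$ falls by a factor of at least $4/3$ per level. Thereafter $\log N=O(\sigma)$. There are $O(\sigma)$ levels altogether, so the time is
$$O\bigl((m/s)(\sigma^2+\sigma^{-\kappa}\log m)\bigr)=O(m/\sigma^\kappa).$$
Preprocessing takes $O(m^{1+\gamma/2})$ time per level. □

COROLLARY 4.1. *For every fixed $\gamma>0$, an $n\times n$ zero-one matrix given by a list of its $m\ge n$ ones can be preprocessed in $O(m^{1+\gamma})$ time so that its product with a packed vector takes $O(m/(\log\log m)^\kappa)$ worst-case time. This holds over the Boolean semiring and over $\mathbb F_2$.*

*Proof.* The product is computed by a circuit of size $O(m)$. □

## 5. The current-edge algorithm.

Fix $\epsilon\in(0,1]$ and suppose that $m\ge n^{1+\epsilon}$. Take $\gamma=\epsilon/8$, and let $K$ be an integer with $1\le K\le\lambda^{\gamma/3}$. Define
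$$T=(K/\gamma)^{2/\gamma},\qquad D=\frac{m}{n^{1+3\gamma}},\qquad L=\frac{Km}{D^2}\le Kn^{1-2\gamma}.$$
We disregard the rounding of these three parameters, which affects only constant factors.

**Estimates.** Write
$$h(v)-1=\mathit{base}(v)+\mathit{pos}(v),$$
where $\mathit{base}(v)$ is a multiple of $K$ and $0\le\mathit{pos}(v)<K$. For an edge $e=(v,w)$, put
$$\mathit{val}(e)=\begin{cases}\min\{K,\;h(w)-\mathit{base}(v)\}&\text{if }r(e)=1,\\K&\text{if }r(e)=0.\end{cases}$$
By Lemma 2.1(a), $\mathit{val}(e)\ge\mathit{pos}(v)$, with equality exactly when $e$ is admissible.

The algorithm stores an estimate $\mathit{est}(e)\in\{0,\dots,K\}$ and maintains the invariant
$$\mathit{est}(e)\le\mathit{val}(e). \tag{4}$$
To *refresh* $e$ is to assign $\mathit{val}(e)$ to $\mathit{est}(e)$. We refresh $e$ whenever *Set* is applied to it and whenever $\mathit{base}(v)$ changes. The only other cause of a change in $\mathit{val}(e)$ is a relabeling of $w$, which cannot decrease it.

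Observe also that
$$h(w)\bmod K\le\mathit{val}(e),\quad\text{with equality if }\mathit{val}(e)<K. \tag{5}$$

**Pieces.** Give each vertex $v$ a *tail node* $v^+$ and a *head node* $v^-$, and regard $(v,w)$ as joining $v^+$ to $w^-$. The edge set is partitioned into nonempty *pieces*, each of which has a *generation*. Initially $E$ is the only piece and has generation 0.

A piece $H$ *contains* a node $x$ if $\deg_H(x)>0$. The *weight* of $x$ in $H$ is then
$$a_H(x)=\deg_H(x)+D .$$
Every node has a list of the pieces containing it.

A piece is represented by two packed strings. Each string has one field of $b=O(\log(K+1))$ bits per edge, where $b$ divides $s$.

- The *tail string* holds the values $\mathit{est}(e)$, grouped by tail.
- The *head string* holds the values $h(w)\bmod K$, grouped by head.

Pointers give constant-time access to the fields of an edge and to the group of a node. With shared tables, we can fill the group of $x$ with a given value in $O(1+b\deg_H(x)/s)$ time. In the same time, plus constant time per field reported, we can find all its fields not exceeding a given value.

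To *build* a piece, refresh its edges, construct both strings, and preprocess by Theorem 4.1 the permutation from head order to tail order. This takes $O(|H|n^\gamma\log n)$ time.

A *snapshot* of $H$ permutes a copy of the head string and replaces the tail string by the fieldwise maximum of the two. It takes
$$O(b|H|/\lambda+\log n) \tag{6}$$
time. By (5), it preserves (4) and makes the estimate exact for every edge of $H$ with $\mathit{val}(e)<K$.

**Epochs.** The lifetime of a piece is divided into *epochs*, each beginning with a build or a snapshot. An *event* of a node $x$ in $H$ adds $a_H(x)$ to a counter $\omega_H$. Certain edges are recorded in a set $F_H$. At the start of an epoch, $\omega_H=0$ and $F_H=\emptyset$.

```
PROCEDURE Relabel(v);
  h(v) := h(v) + 1;
  if base(v) has changed then refresh all edges with tail v fi;
  for all pieces H containing v⁻ do
    fill the group of v⁻ in the head string of H with h(v) mod K;
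    register an event of v⁻ in H;
  od;

FUNCTION list(v);
  A := ∅;
  for all pieces H containing v⁺ do
    for all e in H with tail v and est(e) ≤ pos(v) do
      refresh e;
      if val(e) = pos(v) then add e to A
      else if val(e) < K then add e to F_H      (* a near miss *)
      else do nothing                           (* a far miss *)
      fi fi;
    od;
    register an event of v⁺ in H;
  od;
  return A;
```

By (4), *list*$(v)$ returns exactly $E(v)$.

For $F\subseteq H$, let $\mathit{core}(F)$ be the largest subset $C\subseteq F$ in which every node $x$ incident with $C$ has $\deg_C(x)\ge a_H(x)/K$. It is computed in $O(1+|F|)$ time by repeatedly deleting the edges of a violating node. This procedure also shows that
$$|F|\le|\mathit{core}(F)|+\frac1K\sum_{x\text{ incident with }F}a_H(x). \tag{7}$$
Clearly $F'\subseteq F$ implies $\mathit{core}(F')\subseteq\mathit{core}(F)$.

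After each operation, we end the epoch of every piece whose counter has reached $|H|/T$.

```
PROCEDURE end epoch(H);
  C := core(F_H);
  if |C| ≥ |H|/(KLT)
  then (* a split *)
    replace H by H \ C, of the same generation,
      and C, of the next generation;
    build both pieces
  else take a snapshot of H
  fi;
```

**Answering queries.** A call of *list* is wasteful if many edges are admissible, so we try random edges first. The following search is started afresh whenever $v$ receives a label, and is resumed by successive calls of *ce*$(v)$.

If the edge last returned by this search is still admissible, return it again. Otherwise *probe* edges with tail $v$, uniformly at random and without replacement, until an admissible one is found. A partial random shuffle of the adjacency array makes each probe take constant time.

The search may make $g_v=\lceil\deg(v)/K\rceil$ probes in total. When it needs a further edge after that, it calls *list*$(v)$ and shuffles the result. From then on it moves through this list, discarding inadmissible edges, and returns *nil* when the list is exhausted.

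By Lemma 2.1(b), every answer is correct. The function *list*$(v)$ is called at most once for each label of $v$.

## 6. Analysis.

We first show that a piece wastes little time unless it exposes a large core.

LEMMA 6.1. *Consider an epoch of a piece $H$, possibly unfinished. Let $\omega$ be the total weight of its events, and let $C=\mathit{core}(F_H)$. Then*

(a) $|F_H|<|H|/T$;

(b) *the epoch has at most $\omega/K+L|C|$ near misses.*

*Proof.* Call an edge $e=(v,w)$ *stale* if $\mathit{est}(e)<\mathit{val}(e)<K$. No edge of $H$ is stale when the epoch begins, and $e$ can become stale only through a relabeling of $w$. A near miss occurs only on a stale edge, and it refreshes that edge.

Thus, if $e$ has $i$ near misses, both $v^+$ and $w^-$ have at least $i$ events in the epoch. Moreover, $i$ of the events of $w^-$ precede a call of *list* in the epoch, so none of these is the epoch's last event. The events other than the last have total weight less than $|H|/T$. Since $a_H(w^-)\ge\deg_H(w^-)$, part (a) follows.

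Let $F_i$ be the set of edges with at least $i$ near misses. Suppose that $\mathit{core}(F_i)\ne\emptyset$. Any tail node of this core has at least $D/K$ distinct neighbors in it. Each of them has at least $i$ events other than the last, and each such event has weight at least $D$. Hence
$$iD^2/K<|H|/T\le m,$$
so $i<L$.

The number of near misses is $\sum_i|F_i|$. Apply (7) to each $F_i$. Since $\mathit{core}(F_i)\subseteq C$, the cores contribute at most $L|C|$. A node with $c$ events is incident with at most $c$ of the sets $F_i$, so the remaining terms sum to at most $\omega/K$. □

By part (a), both sets in a split are nonempty, and a piece of generation $j$ has at most $m/T^j$ edges. Generations are therefore bounded by
$$J=\lfloor\log_Tm\rfloor\le2\log n/\log T .$$
The choice of $T$ gives $(K/\gamma)^J\le n^\gamma$.

LEMMA 6.2. *At all times, each node is contained in at most $n^{2\gamma}$ pieces.*

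*Proof.* For a node $x$, consider the potential
$$\Phi(x)=\sum_{H\text{ containing }x}\deg_H(x)^\gamma\,(K/\gamma)^{J-\mathrm{gen}(H)},$$
where $\mathrm{gen}(H)$ is the generation of $H$. Every term is at least 1, and initially $\Phi(x)\le n^{2\gamma}$.

Suppose that a split moves a fraction $\xi>0$ of the edges of $x$ in $H$ to the new piece. The definition of the core ensures that $\xi\ge1/K$. The term of $H$ is replaced by terms whose sum is the old term multiplied by
$$(1-\xi)^\gamma+\frac{\gamma}{K}\,\xi^\gamma\le(1-\gamma\xi)+\gamma\xi=1 .$$
Hence $\Phi(x)$ never increases. □

LEMMA 6.3. *There are $O(n^{2+2\gamma})$ events, and their total weight is $O(nm)$.*

*Proof.* For each vertex $v$ there are at most $2n$ calls of *Relabel*$(v)$ and at most $2n$ calls of *list*$(v)$. By Lemma 6.2, each call causes at most $n^{2\gamma}$ events. Because the pieces partition $E$, these events have total weight at most
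$$\deg(v)+n^{2\gamma}D\le\deg(v)+m/n .$$
Sum over all calls. □

LEMMA 6.4. *If the user makes $q$ operations, the expected total size of the sets returned by list is at most $K\,\mathbb E[q]$.*

*Proof.* Fix a vertex $v$ of positive degree and one of its labels. Let $y_i$ be $|E(v)|$ at the time of the $i$th probe, or 0 if that probe is never made.

At the time of a probe, all previously probed edges are inadmissible. Conditional on the past, the $i$th probe therefore succeeds with probability at least $y_i/\deg(v)$.

If *list*$(v)$ is called, all $g_v$ probes have been made. By Lemma 2.1(b), the size of its result is at most each $y_i$, and hence at most $g_v^{-1}\sum_iy_i$. Its expected size is thus at most $\deg(v)/g_v\le K$ times the expected number of successful probes.

Sum over all vertices and labels, noting that each call of *ce* makes at most one successful probe. □

THEOREM 6.1. *Fix $\epsilon\in(0,1]$. Let $m\ge n^{1+\epsilon}$ and $1\le K\le(\log\log n)^{\kappa\epsilon/24}$. The current-edge data type can be implemented so that all answers are correct, and initialization followed by $q$ operations takes $O(nm/K+K\,\mathbb E[q])$ expected time. The operations, and their number, may depend on earlier answers.*

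*Proof.* Round $K$ down to an integer. The shared tables and the first piece take $O(mn^\gamma\log n)=O(nm/K)$ time. We account for the remaining work as follows.

*Probes and lists.* There are $O(nm/K+n^2)=O(nm/K)$ probes. By Lemma 6.4, finding, shuffling, and traversing the listed edges takes $O(K\,\mathbb E[q])$ expected time.

*Refreshing and far misses.* The base of a vertex changes $O(n/K)$ times, so the resulting refreshes take $O(nm/K)$ time. After a far miss on $e$, we have $\mathit{est}(e)=K$. No further miss on $e$ can occur until *Set* is applied to $e$ or the base of its tail changes. There are thus $O(nm/K+q)$ far misses.

*Packed scans and updates.* By Lemma 6.3, these take $O(n^{2+2\gamma}+nmb/s)=O(nm/K)$ time.

*Snapshots.* A completed epoch of $H$ contains at least one event, and its events have total weight at least $|H|/T$. By (6) and Lemma 6.3, all snapshots together take
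$$O\bigl(nmTb/\lambda+n^{2+2\gamma}\log n\bigr)$$
time. This is $O(nm/K)$, since $m\ge n^{1+8\gamma}$ and
$$KTb=O(K^{2/\gamma+2})=O(K^{3/\gamma})=O(\lambda).$$

*Splits.* An edge advances by one generation whenever it belongs to the core in a split. The sizes of all these cores therefore sum to at most $mJ$. A split of $H$ with core $C$ takes
$$O(|H|n^\gamma\log n)=O(|C|\,KLT\,n^\gamma\log n)$$
time. Since $L\le Kn^{1-2\gamma}$, the total is $mn^{1-\gamma}(\log n)^{O(1)}=O(nm/K)$.

*Near misses and cores.* Computing a core takes time proportional to one plus the number of near misses in its epoch. We bound the near misses by Lemma 6.1(b). The terms $\omega/K$ sum to $O(nm/K)$. For the terms $L|C|$ there are three cases.

- If the epoch ends with a snapshot, then $L|C|<|H|/(KT)\le\omega/K$.
- For the epochs ending with a split, these terms sum to at most $LmJ$.
- The unfinished epochs belong to disjoint pieces, so their terms sum to at most $Lm$.

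Each total is $O(nm/K)$. All other work takes constant time per operation. □

The time for $q$ operations is necessarily $\Omega(q)$. Conversely, if $m\ge n^{1+\epsilon}$ and a bound $q=o(nm)$ is given, choosing $K\to\infty$ slowly enough in Theorem 6.1 gives $o(nm)$ expected time.

## 7. PTR events and applications.

To apply Theorem 6.1, we must keep the number of operations small. Adapting the terminology of [CH95, CHM96], we say that a *PTR event* occurs on $(v,w)$ if $w$ is relabeled while $(v,w)$ is admissible and is the edge last returned by the current search of $v$.

We use the following result. For each $v$, let $\mu_v$ be an independent, uniformly random ordering of the neighbors of $v$. Let $\Lambda$ be the maximum, over all orderings $\tau$ of $V$, of the sum over $v$ of the length of a longest common subsequence of $\mu_v$ and $\tau$. By [CHM96, Lemma 8.4(c)], there is a $\theta=O(\sqrt{nm}+n\log n)$ such that
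$$\Pr(\Lambda\ge\theta+x)\le2^{-x}\quad\text{for all }x\ge0. \tag{8}$$

LEMMA 7.1. *For every user of the implementation in §5, the expected number of PTR events is $O(n^{3/2}m^{1/2}+n^2\log n)$.*

*Proof.* For each vertex $v$ and label $k$, imagine an independent uniform ordering $\mu_{v,k}$ of the neighbors of $v$, chosen in advance. Suppose that *ce*$(v)$ always returns the first admissible edge in $\mu_{v,h(v)}$.

This gives the same distribution of answers as our implementation. The probes reveal a prefix of the ordering. The shuffle reveals the relative order of the remaining admissible edges. By Lemma 2.1(b), no other edge matters.

We can now argue as in [CHM96, Lemma 8.3]. Let $\tau_k$ order the vertices by the time at which their labels change from $k$ to $k+1$, with the vertices that make no such change placed last. The heads of the PTR events of $v$ at label $k+1$ form a common subsequence of $\mu_{v,k+1}$ and $\tau_k$.

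By (8), the expected number of PTR events for each $k$ is $O(\sqrt{nm}+n\log n)$, however $\tau_k$ depends on the random choices. Sum over $k$. □

In both applications we take $K=(\log\log n)^{\kappa\epsilon/24}$. Note that for $m\ge n^{1+\epsilon}$,
$$\bigl(m+n^{3/2}m^{1/2}+n^2\log n\bigr)\log n=O(nm/K). \tag{9}$$

THEOREM 7.1. *Fix $\epsilon\in(0,1]$. In an unweighted digraph with $n$ vertices and initially $m\ge n^{1+\epsilon}$ edges, exact distances from a given source and a shortest-path tree can be maintained explicitly under edge deletions in*
$$O\bigl(nm/(\log\log n)^{\kappa\epsilon/24}\bigr)$$
*expected total time. The deletions may depend on the maintained tree.*

*Proof.* We implement the algorithm of [ES81]. Reverse the graph, so that the task is to maintain distances to a root $t$. Add any missing opposite edges to $E$, leaving their flags at zero. Start with all labels zero, and set the flags of the edges of the reversed graph to one. A deletion resets the corresponding flag.

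Every vertex $v\ne t$ with $h(v)<n$ is required to have an admissible *parent edge*. While some such $v$ lacks one, call *ce*$(v)$. If an edge is returned, make it the parent edge. Otherwise relabel $v$, and discard the parent edges that enter $v$. A deleted parent edge is also discarded. With lists of children and a queue of vertices lacking a parent edge, this takes constant additional time per change.

The root keeps label zero, so Lemma 2.1(a) implies that $h(v)$ never exceeds the distance from $v$ to $t$. When the queue is empty, every vertex other than $t$ has a positive label. From any vertex with $h(v)<n$, the parent edges then form a path of length $h(v)$ to $t$. Thus the labels below $n$ are exact distances, and label $n$ means that $t$ is unreachable.

Each call of *ce* is due to initialization, a deletion, a relabeling of its argument, or a PTR event. The claim follows from Lemma 7.1, Theorem 6.1, and (9). □

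THEOREM 7.2. *Fix $\epsilon\in(0,1]$. A maximum flow in a network with $n$ vertices, $m\ge n^{1+\epsilon}$ edges, and arbitrary nonnegative real capacities can be computed in*
$$O\bigl(nm/(\log\log n)^{\kappa\epsilon/24}\bigr)$$
*expected time, using only unit-cost additions, subtractions, and comparisons on flow values.*

*Proof.* Use the incremental strongly polynomial algorithm of [CHM96, §7]. Let $\sharp\mathit{ptr}$ count the edges removed from its forest because their heads are relabeled. By [CHM96, Lemma 7.5], the algorithm makes $O(n^{3/2}m^{1/2}+\sharp\mathit{ptr})$ current-edge operations, and its remaining time is $O(\log n)$ times this bound. This holds whichever admissible edges are returned.

Every forest edge was returned by *ce* and stays admissible while it is in the forest [CHM96, Lemma 7.1]. Our implementation keeps returning the same edge as long as it is admissible. Hence each removal counted by $\sharp\mathit{ptr}$ is a PTR event in our sense. Apply Lemma 7.1 of the present paper, Theorem 6.1, and (9). □

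## 8. Open problems.

(1) Is there an $o(nm)$-time solution to the current-edge problem for all $m=\omega(n)$? Theorem 4.1 needs no assumption on density. The restriction $m\ge n^{1+\epsilon}$ arises mainly from the number of pieces in Lemma 6.2.

(2) Can many tiles be transposed in $O(s)$ time each? This would raise the saving in Theorem 4.2 to a factor of $\log\log m$.

(3) Can the current-edge bound of Theorem 6.1 be attained deterministically? Randomness enters §5 only in the search that precedes and follows a call of *list*.
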